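\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[An Entropy Threshold for Bootstrapping the Lasso]{An Entropy Threshold for
Bootstrapping the Lasso in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bootstrap, critical dimension, entropy, GLM, Lasso, logistic regression,
Poisson regression.}

\begin{abstract}
Choudhury and Das showed that the distribution of the Lasso in a generalized linear
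model can be bootstrapped, in the Prokhorov metric, when the dimension $p$ is fixed
and the penalty is $O(n^{1/2})$. We find the point at which this conclusion breaks
down in logistic and Poisson regression, for designs with few relevant covariates
whose other covariates have a Gaussian component. Let $s_n$ be the expected number of
selected covariates, let $H_n\asymp n$ be the Shannon entropy of the responses, and
let $p=O(n/\log n)$. If $\limsup s_n\log n/H_n<2$, a refitted model-based Bootstrap
is consistent for the whole $p$-dimensional distribution, at an explicit rate. If
$\liminf s_n\log n/H_n>2$, this Bootstrap fails and no estimator of the distribution
is locally uniformly consistent, even when the true support is known. The critical
dimension is thus of order $n/\log n$, and its constant is identified. In contrast,
Pearson's Residual Bootstrap can fail as soon as $p/n^{1/2}\to\infty$.
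\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A generalized linear model (GLM), in the sense of \citet{NW}, ties the mean of a
response to a linear form in the covariates. Its two standard discrete sub-models are
the subject of this paper. Given an $n\times p$ design $X$ with rows $x_i^\top$, the
responses $y_1,\dots,y_n$ are independent, and $y_i$ has mass function
$\exp\{y_i\theta_i-b(\theta_i)\}c(y_i)$ with $\theta_i=x_i^\top\beta$. Here
$b(t)=\log(1+e^t)$ in logistic regression and $b(t)=e^t$ in Poisson regression. The
Lasso of \citet{Tib} takes the form
\begin{equation}\label{eq:lasso}
\hat\beta_n=\operatorname*{Argmin}_{t\in\R^p}
\Big[\sum_{i=1}^n\{b(x_i^\top t)-y_ix_i^\top t\}+\lambda_n\sum_{j=1}^p|t_j|\Big].
\end{equation}
Inference based on $\hat\beta_n$ requires the distribution $F_n$ of
$T_n=n^{1/2}(\hat\beta_n-\beta)$ given $X$.

\citet[Theorems 5.2 and 6.1]{CD24} proved that thresholded versions of the
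Perturbation Bootstrap (PB) and of Pearson's Residual Bootstrap (PRB) estimate $F_n$
consistently in the Prokhorov metric, when $p$ is fixed and
$n^{-1/2}\lambda_n\to\lambda_0<\infty$. We keep their metric and their penalty, and
ask how large $p$ may be. The answer involves the expected size of the selected model
and the entropy of the responses,
\[
s_n=\E\,\#\{j:\hat\beta_{n,j}\neq0\},\qquad
H_n=-\sum_{i=1}^n\sum_{k}\PP(y_i=k)\log\PP(y_i=k).
\]
Under the conditions of Section~\ref{sec:cond}, there is a sharp transition at
\begin{equation}\label{eq:threshold}
s_n\log n=2H_n .
\end{equation}
Below it, a model-based Bootstrap is consistent (Theorem~\ref{thm:upper}). Above it,
no method is locally uniformly consistent (Theorem~\ref{thm:lower}). Near the
transition the Lasso selects a positive fraction of the covariates
(Theorem~\ref{thm:size}), so the critical dimension is of order $n/\log n$. The
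resampling scheme matters, since PRB can already fail just beyond $n^{1/2}$
(Theorem~\ref{thm:prb}).

Here is an informal reading of \eqref{eq:threshold}. Locating $T_n$ up to a small
Euclidean error means locating each of its $s_n$ nonzero coordinates up to about
$n^{-1/2}$. This takes about $\frac12s_n\log n$ nats. Once that exceeds $H_n$, the
Prokhorov metric detects the discreteness of $F_n$, and the positions of its atoms
depend on $\beta$ more finely than $\beta$ can be estimated.

The harder direction is consistency all the way up to \eqref{eq:threshold}. We must
compare the laws of the Lasso under two parameters at distance about $n^{-1/2}$. A
coordinatewise coupling of the responses changes about $n^{1/2}$ of them and moves
the centered score by about $p^{1/2}n^{-1/4}$, which is useful only for
$p=o(n^{1/2})$. We instead differentiate the law with respect to the parameter. The
zero bias identity of \citet{GR} expresses the derivative through small shifts of the
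score along the rows of $X$. We then show that the information which determines the
Lasso along such a line does not reveal the responses. This forces the score to
contain an almost Gaussian summand along the line, which absorbs the shift. No
Gaussian approximation of $T_n$ is used.

Several ingredients are borrowed. The near normality of random projections goes back
to Sudakov and to \citet{DF}. Its analysis through two independent copies, and its
use for posterior distributions, are taken from \citet{Ree}. Reducing a covariance by
revealing a little information is the pinning idea of \citet{Mon} and \citet{RT}; see
also \citet{Eld}. The leave-one-out bounds follow \citet{EK}. The counting in our
lower bound resembles that behind the all-or-nothing transitions of \citet{RXZ} and
\citet{NZ}, which concern the recovery of a discrete signal.

We now review earlier work on bootstrapping the Lasso. For linear regression in fixed
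dimension, see \citet{KF}, \citet{CL10,CL11}, \citet{Cam} and \citet{DL}. For linear
regression in growing dimension, see \citet{LY}, \citet{Zho} and \citet{DCL}. The
closest work in GLM is \citet{CD26}. For the unpenalized estimator they prove
Bootstrap validity over convex sets when $p=o(n^{2/5})$ and over balls when
$p=o(n^{1/2})$. For the Lasso they allow $p\gg n$, but with a larger penalty which
selects exactly the true model, of size $o(n^{1/3})$. When $p$ is proportional to
$n$, the failure of standard Bootstrap methods is documented by \citet{EP} and
\citet{ZC}. \citet{LP} showed that the distribution of a shrinkage estimator cannot
be estimated uniformly near a zero coefficient. Our obstruction is different, because
we perturb only a large coefficient. We know of no earlier result that locates the
critical dimension for the Lasso in these models.

Section~\ref{sec:cond} lists the conditions, and Section~\ref{sec:size} studies
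$s_n$. The Bootstrap methods are described in Section~\ref{sec:boot}, and the main
results are in Section~\ref{sec:main}. Appendix~\ref{app:lem} contains the lemmas and
Appendix~\ref{app:main} the proofs of the theorems.

\section{Regularity Conditions}\label{sec:cond}

Fix constants $K\ge1$ and $\tau>0$. Everything else may depend on $n$. Write
$\|\cdot\|$ for the Euclidean or operator norm and $\cA=\{j:\beta_j\ne0\}$. Split
$x_i=(x_i^{(1)},x_i^{(2)})\in\R^d\times\R^{p-d}$, where $1\le d\le p$. Put
\[
\bar p=p+\log n,\qquad d_*=d\min(d,\log n),\qquad
\varepsilon_n=(d_*\bar p/n)^{1/2}+(d^3/n)^{1/4}.
\]
\begin{enumerate}[label=(C.\arabic*)]
\item The model is logistic or Poisson regression, and $\max_i|\theta_i|\le K$.
\item $1\in\cA\subseteq\{1,\dots,d\}$. The vectors $x_i^{(1)}$ are non-random, with
entries bounded by $K$, and $n^{-1}\sum_ix_i^{(1)}x_i^{(1)\top}$ has eigenvalues in
$[K^{-1},K]$.
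\item $x_i^{(2)}=\Gamma x_i^{(1)}+\xi_i+\tau z_i$, where $\Gamma$ is non-random with
$\|\Gamma\|\le K$, and all the $\xi_i,z_i$ are independent. Further,
$z_i\sim N(0,I_{p-d})$, $\E\xi_i=0$, and $\E\exp\{(v^\top\xi_i/K)^2\}\le2$ for all
unit vectors $v$.
\item $p\log n\le Kn$ and $\varepsilon_n\to0$.
\item The thresholding level $a_n$ satisfies $(\bar p/n)^{1/2}=o(a_n)$ and
$a_n=o(\min_{j\in\cA}|\beta_j|)$.
\item $\lambda_n>0$ and $n^{-1/2}\lambda_n\to\lambda_0\in[0,\infty)$.
\end{enumerate}

A few comments are in order. By (C.1) and (C.2), the $\theta_i$ are non-random,
$H_n\asymp n$, and $\bar v_n:=n^{-1}\sum_ib''(\theta_i)\asymp1$. The design has full
rank almost surely, so \eqref{eq:lasso} has a unique solution. Condition (C.3) lets
the irrelevant covariates be non-Gaussian and correlated, both with each other and
with the relevant ones. The constant $\tau$ may be arbitrarily small, and no
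irrepresentable condition is imposed. The statistician need not know which columns
form the first block. Since $K$ is arbitrary, (C.4) covers both sides of
\eqref{eq:threshold}. Condition (C.6) is that of \citet{CD24}.

\medskip\noindent\textbf{Example 1 (Fixed design).} If $d=p$, then (C.3) is void and
(C.4) reads $p=o(n^{1/3})$. This includes fixed $p$.

\medskip\noindent\textbf{Example 2 (Many irrelevant covariates).} Let $d$ and the
nonzero coefficients be fixed. Then (C.4) and (C.5) hold for every $p=O(n/\log n)$,
with $a_n=(\bar p/n)^{1/4}$.

\begin{remark}
Our results are not stronger than those of \citet{CD24,CD26} in every respect. Those
papers cover more link functions and need no random component in the design. The
first proves almost sure convergence, whereas ours is in probability. We make no
claim about PB in growing dimension, about the boundary case of \eqref{eq:threshold},
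or about $p\gg n/\log n$.
\end{remark}

\section{Asymptotic size of the selected model}\label{sec:size}

The following result converts \eqref{eq:threshold} into a statement about $p$. Let
$\bar\Phi$ be the upper tail function of the standard normal distribution.

\begin{theorem}\label{thm:size}
Assume (C.1)--(C.6) and $p\ge n/\log^2n$. Then
$\#\{j:\hat\beta_{n,j}\ne0\}=s_n+o_P(p)$, and
\[
s_n/p\;\ge\;2\bar\Phi\big(\lambda_0/(\tau\bar v_n^{1/2})\big)+o(1).
\]
Equality holds if $\Gamma=0$ and all $\xi_i=0$.
\end{theorem}

Hence $s_n\asymp p$ in this range, and almost all the selected covariates are
irrelevant.

\section{Description of the Bootstrap methods}\label{sec:boot}

Following \citet{CL11}, let $\hat\cA_n=\{j:|\hat\beta_{n,j}|>a_n\}$. Let
$\check\beta_n$ agree with $\hat\beta_n$ on $\hat\cA_n$ and vanish elsewhere.

\subsection{Pearson's Residual Bootstrap}
We recall the method of \citet{CD24}. Put $\check v_i=b''(x_i^\top\check\beta_n)$.
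Center the residuals $\check v_i^{-1/2}\{y_i-b'(x_i^\top\check\beta_n)\}$, and draw
$e_1^*,\dots,e_n^*$ from them with replacement. For a penalty
$\lambda_n^*=O(n^{1/2})$, let $\hat\beta_n^{*(PRB)}$ minimize
\[
\tfrac12\sum_i\big\{e_i^*-\check v_i^{1/2}x_i^\top(t-\check\beta_n)\big\}^2
+\lambda_n^*\sum_j|t_j| .
\]
Denote the conditional law of $n^{1/2}(\hat\beta_n^{*(PRB)}-\check\beta_n)$ by
$\tilde F_n^{(PRB)}$.

\subsection{Refitted Model-based Bootstrap}
Let $\tilde\beta_n$ be the maximum likelihood estimator among vectors supported in
$\hat\cA_n$, and set it to $0$ if it does not exist. Keeping $X$ fixed, draw new
responses from the GLM with parameter $\tilde\beta_n$. Let $\hat\beta_n^{*(MB)}$ be
the Lasso \eqref{eq:lasso} computed from them, with all $p$ covariates and the same
$\lambda_n$. Denote the conditional law of
$n^{1/2}(\hat\beta_n^{*(MB)}-\tilde\beta_n)$ by $\tilde F_n^{(MB)}$. We call this
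method MB. It is a parametric Bootstrap combined with a refitting step of the kind
used by \citet{LY} in linear regression.

Write $\PP_\gamma$ for the law of the data when the parameter is $\gamma$, and
$F_{n,\gamma}$ for the law of $n^{1/2}(\hat\beta_n-\gamma)$ given $X$ under
$\PP_\gamma$. Thus $\PP=\PP_\beta$, $F_n=F_{n,\beta}$ and
$\tilde F_n^{(MB)}=F_{n,\tilde\beta_n}$.

\section{Main Results on Bootstrap approximation}\label{sec:main}

Let $\rho$ be the Prokhorov metric for the Euclidean norm on $\R^p$, with no
rescaling by the dimension. Let $d_{BL}(F,G)$ be the supremum of $\int f\,d(F-G)$
over 1-Lipschitz $f$ with $|f|\le1$. The test functions
$(\epsilon-\operatorname{dist}(\cdot,B))_+$ show that $\rho\le d_{BL}^{1/2}$. Finally,
let $\beta(t)=\beta+n^{-1/2}(t,0,\dots,0)^\top$.

\subsection{Failure of PRB beyond $n^{1/2}$}

\begin{theorem}\label{thm:prb}
Assume (C.1)--(C.6) in Poisson regression with $d=1$, $x_{i1}=1$ for all $i$, and
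$\beta_1=1$. If $p/n^{1/2}\to\infty$, then $\rho(\tilde F_n^{(PRB)},F_n)\to1$ in
probability.
\end{theorem}

PRB replaces the log-likelihood by a quadratic function. It therefore misses a
displacement of $T_n$ of order $p/n^{1/2}$.

\subsection{MB approximation below the threshold}

\begin{theorem}\label{thm:upper}
Assume (C.1)--(C.6) and
\begin{equation}\label{eq:below}
\limsup_{n\to\infty}\ s_n\log n/H_n<2 .
\end{equation}
Then $d_{BL}(\tilde F_n^{(MB)},F_n)=O_P(\varepsilon_n)$. In particular,
$\rho(\tilde F_n^{(MB)},F_n)\to0$ in probability. The same holds under
$\PP_{\beta(t)}$, with $F_{n,\beta(t)}$ in place of $F_n$, uniformly in $|t|\le1$.
\end{theorem}

In Example 2 the rate is $(p/n)^{1/2}+n^{-1/4}$. The theorem also calibrates
confidence regions. Let $\varphi$ be 1-Lipschitz, for instance the Euclidean norm or
the maximum norm, and let $\hat q$ be its $\pi$-quantile under $\tilde F_n^{(MB)}$.
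When the Prokhorov distance is below $\epsilon'$, $\hat q$ lies within $\epsilon'$ of
the interval between the true quantiles of orders $\pi\pm\epsilon'$. Hence, for every
$\epsilon>0$,
\[
\limsup_n\PP\{\varphi(T_n)<\hat q-\epsilon\}\le\pi\le
\liminf_n\PP\{\varphi(T_n)\le\hat q+\epsilon\}.
\]

\subsection{Failure of every method above the threshold}

\begin{theorem}\label{thm:lower}
Assume (C.1)--(C.6) and $\liminf_n s_n\log n/H_n>2$. Then there is $\epsilon_0>0$
such that
\[
\liminf_{n\to\infty}\ \inf_{\hat F}\ \sup_{|t|\le1}
\PP_{\beta(t)}\big\{\rho(\hat F,F_{n,\beta(t)})>\epsilon_0\big\}\ge\tfrac13 .
\]
The infimum is over all estimators, which may use $\beta$ and the law of $X$, but not
$t$. Moreover,
$\liminf_n\PP\{\rho(\tilde F_n^{(MB)},F_n)>\epsilon_0\}\ge\frac12$.
\end{theorem}

Theorems~\ref{thm:size}, \ref{thm:upper} and \ref{thm:lower} give the critical
dimension explicitly in two cases.

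\begin{corollary}
Assume (C.1)--(C.6). Suppose either that $\lambda_0=0$, or that $\Gamma=0$ and all
$\xi_i=0$. Put
\[
p_n^*=\frac{H_n}{\bar\Phi\big(\lambda_0/(\tau\bar v_n^{1/2})\big)\,\log n}.
\]
The conclusion of Theorem~\ref{thm:upper} holds if $\limsup p/p_n^*<1$, and that of
Theorem~\ref{thm:lower} holds if $\liminf p/p_n^*>1$.
\end{corollary}

\begin{remark}
The transition comes from discreteness. In Gaussian linear regression, and in gamma
regression with the log link, the increment of the log-likelihood from $\gamma$ to
$\gamma+u$ is a process in $u$ whose law under $\PP_\gamma$ is free of $\gamma$.
Suppose that $X$ has full rank and $\sgn\gamma=\sgn\beta$, and couple these processes
to be equal. The two centered Lasso estimators then coincide whenever
$|\hat\beta_{n,j}-\beta_j|<\min(|\beta_j|,|\gamma_j|)$ for all $j\in\cA$, because the
two penalties differ locally by a constant.
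\end{remark}

\appendix

\section{Proofs of Requisite Lemmas}\label{app:lem}

Conditions (C.1)--(C.6) are in force and $n$ is large. Write
$\lambda=n^{-1/2}\lambda_n$ and $\alpha_i=n^{-1/2}x_i$. Fix $M\ge K$ and define the
non-random convex set
\[
\cB_n=\big\{\gamma:\ \operatorname{supp}\gamma\subseteq\cA,\ \
\|X(\gamma-\beta)\|\le Md^{1/2},\ \
\|X(\gamma-\beta)\|_\infty\le M(d_*/n)^{1/2}\big\}.
\]
By (C.2) and (C.5), every $\gamma\in\cB_n$ has $\gamma_j/\beta_j\in[1/2,2]$ for
$j\in\cA$. All bounds below are uniform in $\gamma\in\cB_n$ and in the index $i$. The
positive constants $c,C$ do not depend on $n$. We write \emph{w.h.p.} for ``with
probability $1-O(n^{-10})$''. In each such statement the exponent can be raised by
enlarging the constants, so we may take unions over polynomially many events.

Under $\PP_\gamma$, the vector $y$ is independent of $X$. We denote its mass function
by $\pi_\gamma$, and put
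\[
r=y-\E_\gamma y,\qquad W=n^{-1/2}X^\top r,\qquad
W^\sharp=n^{-1/2}\sum_ir_i(0,\xi_i+\tau z_i).
\]
The matrices $\E\,n^{-1}X^\top X$ and $L=\E\,n^{-1}\sum_ib''(\theta_i)x_ix_i^\top$
have eigenvalues in $[c,C]$. For the lower bound, note that the quadratic form of the
first is at least $K^{-1}\|u^{(1)}+\Gamma^\top u^{(2)}\|^2+\tau^2\|u^{(2)}\|^2$.

Let $K'\ge K+1$ be a constant, to be chosen in Lemma~\ref{lem:ident}. Let
$\bar b\in C^2(\R)$ equal $b$ on $[-K',K']$ and be quadratic on either side. Then
$\bar b''$ is Lipschitz and takes values in $[c,C]$. Define
\begin{align*}
\psi_\gamma(u)&=\sum_i\big\{\bar b(x_i^\top\gamma+\alpha_i^\top u)
-\bar b(x_i^\top\gamma)-\bar b'(x_i^\top\gamma)\,\alpha_i^\top u\big\},\\
\pen(u)&=\lambda\sum_{j\in\cA}\sgn(\beta_j)u_j+\lambda\sum_{j\notin\cA}|u_j|,\\
\Psi_\gamma(w)&=\operatorname*{Argmin}_u\{\psi_\gamma(u)-w^\top u+\pen(u)\},\qquad
\zeta_\gamma(w)=w-\nabla\psi_\gamma(\Psi_\gamma(w)).
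\end{align*}
Thus $\zeta_\gamma(w)$ is a subgradient of $\pen$ at $\Psi_\gamma(w)$. The map
$\Psi_\gamma^{(i)}$ is defined in the same way, with the $i$th summand of
$\psi_\gamma$ deleted.

We often use the following consequence of the monotonicity of subgradients. Let
$\phi_1,\phi_2$ be convex and differentiable, with $\phi_1$ $c$-strongly convex. If
$u_k$ minimizes $\phi_k+\pen$, then
\begin{equation}\label{eq:pert}
\|u_1-u_2\|\le c^{-1}\|\nabla\phi_1(u_2)-\nabla\phi_2(u_2)\|.
\end{equation}

\begin{lemma}\label{lem:basic}
Each of the following holds w.h.p.\ under $\PP_\gamma$. The constants in (i)--(iii)
do not depend on $K'$.
\begin{enumerate}[label=(\roman*)]
\item The event $\mathcal E=\{cI\preceq n^{-1}X^\top X\preceq CI,\
\max_i\|x_i\|^2\le C\bar p\}$ occurs, and $\|\sum_iz_iz_i^\top\|\le Cn$.
\item $\max_i|r_i|=o(\log n)$, $\|r\|^2/n=\bar v_n+o(1)$, $\|W\|\le C\bar p^{1/2}$
and $\|W-W^\sharp\|\le C(d+\log n)^{1/2}$. Also $-\log\pi_\gamma(y)=H_n+o(n)$, and
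this remains true if one response is omitted.
\item $|x_i^\top v|\le C(d+\log n)^{1/2}\|v\|$, for a given random vector $v$
independent of $x_i$.
\item For each fixed $C'$,
$\|\nabla\psi_{\gamma'}(u)-Lu\|=o(\bar p^{1/2})$ uniformly over
$\|u\|\le C'\bar p^{1/2}$ and $\gamma'\in\cB_n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. We combine such
nets with Hoeffding's and Bernstein's inequalities for sub-Gaussian and
sub-exponential summands \citep[Sections 2.6, 2.8 and 4.4]{Ver}. For bounded
non-random weights $w_i$, this gives w.h.p.
\begin{equation}\label{eq:cov}
\Big\|n^{-1}\sum_iw_i(x_ix_i^\top-\E x_ix_i^\top)\Big\|\le C(\bar p/n)^{1/2}.
\end{equation}
It also gives the other bounds in (i), and (iii) needs no net.

The $r_i$ and the logarithms of the individual mass functions have bounded moments of
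all orders. The mean of $-\log\pi_\gamma(y)$ is $H_n+o(n)$, since
$\|X(\gamma-\beta)\|_\infty\to0$. Rosenthal's inequality therefore gives the claims
on $\|r\|^2$ and $\pi_\gamma$. The Poisson tail bound $(e\mu/k)^k$ gives
$\max_i|r_i|\le C\log n/\log\log n$. Given $r$, the vector $W^\sharp$ is sub-Gaussian
with parameter $C\|r\|/n^{1/2}$, so $\|W^\sharp\|\le C\bar p^{1/2}$. With
$m=d+\log n$, Bernstein's inequality on a net gives
$\|W^{(1)}\|\le C\{m^{1/2}+m(d/n)^{1/2}\}\le Cm^{1/2}$. Since
$W-W^\sharp=(W^{(1)},\Gamma W^{(1)})$, (ii) follows.

For (iv), let $L_n=n^{-1}\sum_ib''(\theta_i)x_ix_i^\top$, so that $\|L_n-L\|=o(1)$
by \eqref{eq:cov}. We have $\nabla\psi_{\gamma'}(u)-L_nu=n^{-1/2}X^\top\omega$, where
\[
|\omega_i|\le C|\alpha_i^\top u|\{\min(1,|\alpha_i^\top u|)+o(1)\}.
\]
Fix $\epsilon>0$ and let $J=\{i:|\alpha_i^\top u|>\epsilon\}$. Then
$|J|\le C\bar p/\epsilon^2$. The rows outside $J$ contribute at most
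$\{C\epsilon+o(1)\}\|u\|$. Those in $J$ contribute at most $Cn^{-1/2}\|u\|$ times the
norm of the submatrix which they form. A net and a union over $J$ bound the square of
this norm by $C\{d|J|+\bar p+|J|\log(en/|J|)\}$, which is $o(n)$ by (C.4). As
$\epsilon$ is arbitrary, (iv) follows.
\end{proof}

\begin{lemma}\label{lem:map}
The following hold on $\mathcal E$.
\begin{enumerate}[label=(\roman*)]
\item $\Psi_\gamma$ and $\zeta_\gamma$ are $C$-Lipschitz,
$\|\Psi_\gamma(w)\|+\|\Psi^{(i)}_\gamma(w)\|\le C(\|w\|+d^{1/2})$, and
$\|\Psi_\gamma(w)-\Psi_\beta(w)\|\le C(d_*/n)^{1/2}(\|w\|+d^{1/2})$.
\item $\|\Psi_\gamma(w+t\alpha_i)-\Psi_\gamma^{(i)}(w)\|\le
C\|\alpha_i\|\{|t|+|\alpha_i^\top\Psi_\gamma^{(i)}(w)|\}$ for all $t\in\R$.
\item If $f\in C^1(\R^p)$ is 1-Lipschitz, there is a Borel map
$\Lambda:\R^p\to\R^p$ with $\|\Lambda\|\le C$ such that
$\nabla(f\circ\Psi_\beta)=\Lambda\circ\Psi_\beta$ almost everywhere.
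\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
The Hessian of $\psi_\gamma$ has eigenvalues in $[c,C]$. Deleting one summand does
not affect this, because $\max_i\|\alpha_i\|\to0$. Both $\Psi_\gamma$ and
$\Psi_\gamma^{(i)}$ vanish at $w=\lambda\sgn\beta$. Since $\bar b''$ is Lipschitz,
\[
\|\nabla\psi_\gamma(u)-\nabla\psi_\beta(u)\|\le C\|X(\gamma-\beta)\|_\infty\|u\|.
\]
Now (i) and (ii) follow from \eqref{eq:pert}.

For (iii), write $u=\Psi_\beta(w)$. Suppose that $u_j=0$ and
$|\zeta_{\beta,j}(w)|=\lambda$ for some $j\notin\cA$. Then $u$ also solves the
problem constrained by $u_j=0$, which does not involve $w_j$. Hence $w_j$ takes one
of two values determined by the other coordinates of $w$, and such $w$ form a null
set. Near any other $w$, the set $J=\cA\cup\operatorname{supp}u$ and the vector
$\zeta_{\beta,J}(w)$ are constant, by continuity. The inverse function theorem gives
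the claim, with $\Lambda(u)_J=\{\nabla^2\psi_\beta(u)_{JJ}\}^{-1}\nabla f(u)_J$ and
$\Lambda(u)_{J^c}=0$.
\end{proof}

\begin{lemma}\label{lem:ident}
For a suitable constant $K'$, the following hold w.h.p.\ under $\PP_\gamma$:
\begin{gather}
n^{1/2}(\hat\beta_n-\gamma)=\Psi_\gamma(W),\qquad
\|\Psi_\gamma(W)\|\le C\bar p^{1/2},\notag\\
\|X\hat\beta_n\|_\infty<K',\qquad
\sgn\hat\beta_{n,j}=\sgn\beta_j\ \text{ for all }j\in\cA.\label{eq:regular}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
In this proof $C_0$ denotes constants that do not depend on $K'$. Let
$T=\Psi_\gamma(W)$. Lemma~\ref{lem:map} gives $\|T\|\le C\bar p^{1/2}$. Also
$\|\nabla\psi_\gamma(T)\|\le\|W\|+\lambda p^{1/2}\le C_0\bar p^{1/2}$. So
Lemma~\ref{lem:basic}(iv) improves the bound to $\|T\|\le C_0\bar p^{1/2}$.

The vector $T^{(i)}=\Psi_\gamma^{(i)}(W-r_i\alpha_i)$ is independent of $x_i$ and has
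norm at most $C\bar p^{1/2}$. By (C.4), $(d+\log n)\bar p\le C_0n$. Hence
$|\alpha_i^\top T^{(i)}|\le C$ by Lemma~\ref{lem:basic}(iii), and
Lemma~\ref{lem:map}(ii) gives $\|T-T^{(i)}\|\le\|\alpha_i\|\,o(\log n)$. It follows
that $\|T^{(i)}\|\le C_0\bar p^{1/2}$, and then
\[
|\alpha_i^\top T|\le C_0\{(d+\log n)\bar p/n\}^{1/2}+(\bar p/n)\,o(\log n)
\le C_0+o(1).
\]
Take $K'=K+C_0+2$. By (C.5), the vector $\gamma+n^{-1/2}T$ has the signs of $\beta$
on $\cA$. Near this vector, the objective in \eqref{eq:lasso} therefore agrees, up to
a constant and the change of variables, with the one defining $\Psi_\gamma(W)$. A
strict local minimizer of a convex function is its unique minimizer.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $p\ge n/\log^2n$. There is a constant $C_1$ such that, for each fixed
$\eta>0$, the following holds w.h.p.\ under $\PP_\gamma$. For all $\gamma'\in\cB_n$
and all $w$ with $\|w-W\|\le1$,
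\begin{align*}
\#\{j>d:|\zeta_{\gamma',j}(w)|\ge\lambda-\eta\}&\le s_n+C_1\eta p,\\
\#\{j>d:|\Psi_{\gamma',j}(w)|\ge\eta\}&\ge s_n-C_1\eta p.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Here $d\le\log^2n$ and $\bar p\le2p$, by (C.4).

\emph{Step 1: a quadratic surrogate.} Let $T^\circ(w)$ minimize
$\frac12u^\top Lu-w^\top u+\pen(u)$. Put $\zeta^\circ(w)=w-LT^\circ(w)$ and
$q=T^\circ+\zeta^\circ$. These maps are non-random and $C$-Lipschitz. For $j>d$,
$\zeta_j^\circ$ is the projection of $q_j$ on $[-\lambda,\lambda]$. Let $\chi_+$ rise
linearly from $0$ to $1$ on $[\lambda-2\eta,\lambda-\eta]$, and let $\chi_-$ do so on
$[\lambda+\eta,\lambda+2\eta]$. Extend both as constants. The functions
$N_\pm(w)=\sum_{j>d}\chi_\pm(|q_j(w)|)$ are $Cp^{1/2}/\eta$-Lipschitz.

Let $u=\Psi_{\gamma'}(w)$ and $w'=w+Lu-\nabla\psi_{\gamma'}(u)$. Then
$u=T^\circ(w')$ and $\zeta_{\gamma'}(w)=\zeta^\circ(w')$. By Lemma~\ref{lem:basic},
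$\|w'-W^\sharp\|=o(p^{1/2})$ w.h.p. So the two counts in the lemma, and the size of
the support of $u$, lie between $N_-(W^\sharp)-o(p)$ and $N_+(W^\sharp)+o(p)$.

\emph{Step 2: concentration.} We claim that w.h.p.\ under $\PP_\gamma$
\begin{equation}\label{eq:conc}
f(W^\sharp)=\E_\beta f(W^\sharp)+o(p^{1/2})
\end{equation}
for any non-random 1-Lipschitz $f$. Fix $\epsilon>0$ and let
$f_\epsilon=\E f(\cdot+\epsilon G)$ with $G\sim N(0,I_p)$. Then
$|f_\epsilon-f|\le\epsilon p^{1/2}$. Gaussian integration by parts gives
$\nabla^2f_\epsilon=\epsilon^{-1}\E\{\nabla f(\cdot+\epsilon G)G^\top\}$, whose
nuclear norm is at most $p^{1/2}/\epsilon$. Likewise, the third derivatives of
$f_\epsilon$ along unit vectors are at most $C/\epsilon^2$.

Write $W^\sharp=\sum_iB_i$ with $B_i=n^{-1/2}r_i(0,\xi_i+\tau z_i)$. Replace $B_i$ by
$B_i\mathbf 1(\|B_i\|\le\log n)$. This changes nothing w.h.p., and changes the mean of
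$f_\epsilon(\sum B_i)$ by $o(1)$. The Doob martingale of $f_\epsilon(\sum_iB_i)$ then
has increments bounded by $2\log n$. Its $i$th conditional variance is at most
$\E\{f_i(B_i)-f_i(0)\}^2$, where $f_i$ is an average of translates of $f_\epsilon$
determined by the past, and the expectation is over $B_i$. We have
$\E(v^\top B_i)^4\le C/n^2$ for unit $v$, and $\E\|B_i\|^6\le C(p/n)^3$. A third
order Taylor expansion therefore bounds this variance by
$C_\epsilon\{1/n+p/n^2+(p/n)^3\}$.

The inequality of \citet{Fre} states that a martingale with increments bounded by $a$
and predictable variation at most $\sigma^2$ deviates by $x$ with probability at most
$2\exp\{-x^2/(2\sigma^2+2ax)\}$. For $x=\epsilon p^{1/2}$ this is at most
\[
2\exp\Big\{-\frac{c_\epsilon p}{1+p^3/n^2+p^{1/2}\log n}\Big\}
\le2e^{-c_\epsilon\log^2n}.
\]
Finally, couple the responses monotonically under $\PP_\gamma$ and $\PP_\beta$. Each
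difference has variance $O(\|X(\gamma-\beta)\|_\infty)=o(1)$. So the two versions of
$W^\sharp$ are at mean square distance $o(p)$, and \eqref{eq:conc} follows.

\emph{Step 3: anti-concentration.} Fix $j>d$ and the coordinates $w_k$, $k\ne j$.
Minimizing the surrogate objective over the $u_k$, $k\ne j$, leaves
$m(u_j)-w_ju_j+\lambda|u_j|$. Here $m$ is convex, and $m(x)-L_{jj}x^2/2$ is concave,
being an infimum of affine functions. So $m'$ exists and is $C$-Lipschitz, and
\begin{equation}\label{eq:profile}
w_j=m'(T_j^\circ)+\zeta_j^\circ .
\end{equation}
Thus $w_j$ is a $C$-Lipschitz function of $q_j$. The condition
$\big||q_j|-\lambda\big|\le2\eta$ confines $w_j$ to two intervals of length $C\eta$.
Given $r$, the $\xi_i$ and the other coordinates of the $z_i$, the variable
$W_j^\sharp$ is normal with variance $\tau^2\|r\|^2/n$, which is at least $c$ w.h.p.
Hence $\E_\beta(N_+-N_-)(W^\sharp)\le C\eta p+o(p)$, with $C$ free of $\eta$.

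By Step 1 and Lemma~\ref{lem:ident}, $s_n$ lies between $\E_\beta N_-(W^\sharp)$ and
$\E_\beta N_+(W^\sharp)$, up to $o(p)$. The lemma now follows from \eqref{eq:conc}.
Letting $\eta\downarrow0$, we also obtain
\begin{equation}\label{eq:sn}
s_n=\sum_{j>d}\PP_\beta\{T_j^\circ(W^\sharp)\neq0\}+o(p).
\end{equation}
\end{proof}

The next lemma says that a Gaussian projection of a lattice vector which is hard to
guess contains a Gaussian summand. The Hellinger distance is
$d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$.

\begin{lemma}\label{lem:proj}
Fix $\epsilon>0$. Let $r$ be a random vector in a fixed translate of $\mathbb Z^{n-1}$
with $\E\|r\|^2\le Cn$, and let $\cI$ be a random element of a Borel space. Suppose
that an event $\mathcal G\subseteq\{\|r\|\le n\}$ occurs w.h.p., and that
\begin{equation}\label{eq:guess}
\PP\{\hat r(\cI)=r,\ \mathcal G\}\le e^{-\epsilon n}
\quad\text{for every measurable map }\hat r .
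\end{equation}
Let $(g,g_0)\sim N(0,I_n)$ be independent of $(r,\cI)$, and put
$U=n^{-1/2}(\tau g^\top r+g_0)$. Then the law of $(\cI,g,U)$ is within Hellinger
distance $C(\log n/n)^{1/2}$ of the law of a triple $(\cI,g,U'+c_0N)$. Here $c_0>0$
is a constant and $N\sim N(0,1)$ is independent of $(\cI,g,U')$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We may assume that $\|r\|\le n$ always, by changing $r$ outside $\mathcal G$. This
costs $O(n^{-5})$ in Hellinger distance.

\emph{Step 1: revealing a little more.} Let $k=\lfloor\epsilon n/(24\log n)\rfloor$
and $\cJ_0=\cI$. Given $\cJ_l$, let $m_l$ and $\Sigma_l$ be the conditional mean and
covariance of $r$. Let $v_l$ be a measurably chosen leading unit eigenvector of
$\Sigma_l$. Let $\sigma_l^2$ be $n^{-1}(1+\tau^2\|r-m_l\|^2)$ rounded up to a multiple
of $n^{-3}$. Put
\[
\cJ_{l+1}=(\cJ_l,\lfloor v_l^\top r\rfloor,\sigma_l^2).
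\]
The pair added at each step lies in a fixed set of at most $n^6$ elements. So the
first $k$ steps have at most $e^{\epsilon n/4}$ outcomes.

Since $|v_l^\top(r-m_{l+1})|\le1$, we have
$\E\|\Sigma_l\|\le2+2\E\|m_{l+1}-m_l\|^2$. Orthogonality of martingale increments
gives $\sum_l\E\|m_{l+1}-m_l\|^2\le Cn$. Hence there is a non-random $l\le k-2$ with
\[
\E\|m_{l+1}-m_l\|^2+\E\|m_{l+2}-m_{l+1}\|^2\le C\log n .
\]
Write $\cJ=\cJ_{l+1}$, $m=m_l$ and $\sigma=\sigma_l$. Both $m$ and $\sigma$ are
functions of $\cJ$. The matrix
\[
D=\E\{(r-m)(r-m)^\top\mid\cJ\}=\Sigma_{l+1}+(m_{l+1}-m_l)(m_{l+1}-m_l)^\top
\]
satisfies
\begin{equation}\label{eq:D}
\E\|D\|\le C\log n,\qquad \operatorname{tr}D\le n\sigma^2/\tau^2 .
\end{equation}

\emph{Step 2: two copies are far apart.} Let $r'$ be a copy of $r$ which is
conditionally independent given $\cJ$. For any $a>0$, the number of
$v\in\mathbb Z^{n-1}$ with $\|v\|^2\le c_1n$ is at most
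$e^{ac_1n}(\sum_{j\in\mathbb Z}e^{-aj^2})^n$. Choose $a$ large and then $c_1$ small,
so that this is at most $e^{\epsilon n/4}$. Let $B=\{\|r-r'\|^2\le c_1n\}$. Realize
$r'$ as a function of $\cJ$ and an independent uniform variable. Apply
\eqref{eq:guess} for each outcome of Step 1 and each value of $r-r'$. This gives
\[
\PP(B)\le e^{-\epsilon n/2}+\PP(\mathcal G^c)=O(n^{-10}).
\]
Put $c_0^2=\tau^2c_1/4$. Since $\|r-r'\|^2\le4n\sigma^2/\tau^2$, the event
$\{\sigma<c_0\}$ is contained in $B$.

\emph{Step 3: a $\chi^2$ computation.} Put
$\kappa_r^2=\sigma^2-\tau^2\|r-m\|^2/n\in[n^{-1},n^{-1}+n^{-3}]$. Replace the term
$n^{-1/2}g_0$ in $U$ by $\kappa_rg_0$, at a Hellinger cost $O(n^{-2})$. Let $f_g$ be
the density of $(U-\tau n^{-1/2}g^\top m)/\sigma$ given $(\cJ,g)$. Write $f_g(x)^2$
as an average over $(r,r')$ and integrate over $g$. We obtain
\[
\E\{f_g(x)^2\mid\cJ\}=
\E\Big\{\frac{e^{-x^2/(1+R)}}{2\pi(1-R^2)^{1/2}}\ \Big|\ \cJ\Big\},\qquad
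R=\frac{\tau^2(r-m)^\top(r'-m)}{n\sigma^2}.
\]
The integrand is the standard bivariate normal density with correlation $R$, at the
point $(x,x)$. Dividing by the standard normal density and integrating over $x$ gives
\[
\E\{\chi^2(f_g\,\|\,N(0,1))\mid\cJ\}=\E\Big(\frac1{1-R}-1\ \Big|\ \cJ\Big)
=\E\Big(R+\frac{R^2}{1-R}\ \Big|\ \cJ\Big).
\]
On $\{\sigma\ge c_0\}$ we have
$\E(R\mid\cJ)=\tau^2\|m_{l+1}-m_l\|^2/(n\sigma^2)\le C\|D\|/n$. By \eqref{eq:D},
\[
\E(R^2\mid\cJ)=\frac{\tau^4\operatorname{tr}D^2}{n^2\sigma^4}
\le\frac{\tau^2\|D\|}{n\sigma^2}.
\]
Moreover, $2\sigma^2(1-R)=\tau^2\|r-r'\|^2/n+\kappa_r^2+\kappa_{r'}^2$. So
$(1-R)^{-1}\le C\sigma^2$ off $B$, and $(1-R)^{-1}\le n\sigma^2\le Cn^2$ always. The
expected $\chi^2$ divergence on $\{\sigma\ge c_0\}$ is therefore at most
\[
C\,\E\|D\|/n+Cn^2\PP(B)\le C\log n/n .
\]
Recall that $d_H^2\le\min(2,\chi^2)$. Up to the stated error, we may thus replace the
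law of $U$ given $(\cJ,g)$ by $N(\tau n^{-1/2}g^\top m,\max(\sigma^2,c_0^2))$. This
law has $N(0,c_0^2)$ as a convolution factor. Discarding the information revealed in
Step 1 does not increase $d_H$.
\end{proof}

We now set up the comparison of $F_{n,\gamma}$ with $F_{n,\beta}$. Let $\mathcal U_i$
be independent uniform variables on $[0,1]$. Put $y_i^\circ=\mathcal U_i$ in the
logistic case and $y_i^\circ=y_i+\mathcal U_i$ in the Poisson case. Then
$|y_i^\circ-y_i|\le1$. For $f\in C^1(\R)$ with bounded derivative, direct summation
gives the zero bias identity
\begin{equation}\label{eq:zb}
\E_\gamma\{r_if(y_i)\}=b''(x_i^\top\gamma)\,\E_\gamma f'(y_i^\circ).
\end{equation}
Let $Z_1,Z_2,Z_3$ be independent of each other and of everything else. Here
$Z_1,Z_2\sim N(0,n^{-1}I_p)$. The first $d$ coordinates of $Z_3$ are independent
centered normal variables with variance $(d/n)^{1/2}$, and the others vanish. The sum
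$Z=Z_1+Z_2+Z_3$ satisfies $\E\|Z\|\le C\varepsilon_n$, and $\|Z\|\le1$ w.h.p. Fix $i$
and put
\[
V=W+Z,\qquad V^\circ=V+(y_i^\circ-y_i)\alpha_i .
\]

Suppose that $d<p$. Let $e$ and $e'$ be the unit vectors along $(0,x_i^{(2)})$ and
$(x_i^{(1)},0)$. If $x_i^{(1)}=0$, let $e'$ be the first coordinate vector. Put
$g_k=e^\top(0,z_k)$ for $k\ne i$, and $g_i=0$. Let $X'=X-\tau ge^\top$, with rows
$x_k'^\top$, and define
\begin{gather*}
V'=n^{-1/2}\sum_{k\ne i}r_kx_k'+Z-(e^\top Z_2)e-(e'^\top Z_3)e',\\
U=\tau n^{-1/2}g^\top r+e^\top Z_2,\qquad U_1=e'^\top Z_3 .
\end{gather*}
Then
\begin{equation}\label{eq:split}
V=V'+Ue+U_1e'+r_i\alpha_i,\qquad\alpha_i\in\operatorname{span}(e,e').
\end{equation}
Let $r_{-i}=(r_k)_{k\ne i}$. By conditioning on $x_i$, we see that $(g_k)_{k\ne i}$
and $n^{1/2}e^\top Z_2$ are standard normal, and that
\begin{equation}\label{eq:indep}
(X',V',r_{-i}),\quad g,\quad e^\top Z_2,\quad U_1,\quad(y_i,y_i^\circ)
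\quad\text{are independent.}
\end{equation}
Note that $X'$ determines $x_i$, $e$ and $e'$, and that $(X',g)$ determines $X$.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:below} and $d<p$. There are a constant $\epsilon>0$ and a set
$S\supseteq\{1,\dots,d\}$, depending only on $(X',V')$, with the following property.
W.h.p.\ under $\PP_\gamma$, both $\Psi_\beta(V)$ and $\Psi_\beta(V^\circ)$ are
supported in $S$, and $\frac12|S|\log n\le H_n-3\epsilon n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
If $p<n/\log^2n$, take $S=\{1,\dots,p\}$. Otherwise $d\le\log^2n$ and $\bar p\le2p$.
The obstacle is that $\Psi_\beta$ depends on $g$. We embed it in a family with three
parameters whose dependence on $g$ is weak.

\emph{Step 1: the family.} For $\vartheta\in\Theta=[-\log^2n,\log^2n]^3$, let
\begin{align*}
\phi_{\vartheta,g}(u)={}&\sum_k\Big\{\bar b\big(\theta_k+n^{-1/2}(x_k'^\top u
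+\tau\vartheta_1g_k)\big)-n^{-1/2}b'(\theta_k)x_k'^\top u\Big\}\\
&+\tfrac12(e^\top u)^2-(V'+\vartheta_2e+\vartheta_3e')^\top u .
\end{align*}
Let $\zeta(\vartheta,g)$ be $-\nabla\phi_{\vartheta,g}$, evaluated at the minimizer of
$\phi_{\vartheta,g}+\pen$. W.h.p.\ $\mathcal E$ occurs and $\|g\|\le2n^{1/2}$. Together
these imply $cI\preceq n^{-1}X'^\top X'+ee^\top\preceq CI$. This last event depends
only on $X'$, and we take $S=\{1,\dots,p\}$ when it fails. When it holds,
\eqref{eq:pert} shows that $\zeta(\vartheta,g)$ is a $C$-Lipschitz function of
$(n^{-1/2}\vartheta_1g,\vartheta_2,\vartheta_3)$.

\emph{Step 2: the family contains the Lasso.} Let $w$ be $V$ or $V^\circ$. By
\eqref{eq:split}, $w=V'+w_1e+w_2e'$, with $|w_1|+|w_2|\le C\log n$ w.h.p. Put
$T=\Psi_\beta(w)$ and
\[
\omega(u)=n^{-1/2}\sum_{k\ne i}\{\bar b'(\theta_k+\alpha_k^\top u)-b'(\theta_k)\}\,(0,z_k).
\]
Choose
\[
\vartheta=\big(e^\top T,\ \ w_1+e^\top T-\tau e^\top\omega(T),\ \ w_2\big).
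\]
Then $\nabla\phi_{\vartheta,g}(T)=\nabla\psi_\beta(T)-w$. So $T$ minimizes
$\phi_{\vartheta,g}+\pen$, and $\zeta_\beta(w)=\zeta(\vartheta,g)$.

We check that $\vartheta\in\Theta$ w.h.p. Let
$T^{(i)}=\Psi_\beta^{(i)}(V-r_i\alpha_i)$. The map $\omega$ vanishes at $0$ and is
$C$-Lipschitz w.h.p. The vectors $T^{(i)}$ and $\omega(T^{(i)})$ are independent of
$x_i$ and have norm at most $Cp^{1/2}$. The Gaussian component of $x_i^{(2)}$ gives
$\|x_i^{(2)}\|\ge cp^{1/2}$ w.h.p. Lemma~\ref{lem:basic}(iii), applied to the second
blocks of these vectors, yields
$|e^\top T^{(i)}|+|e^\top\omega(T^{(i)})|\le C\log n$. As in Lemma~\ref{lem:ident},
$\|T-T^{(i)}\|\le\log n$. Hence $\|\vartheta\|\le C\log n$.

\emph{Step 3: the set $S$.} Fix $\eta>0$. Let $\Theta_0$ be a $c\eta$-net of $\Theta$
with $O(\log^6n)$ points, where $c$ is small. Write $\E_g$ for expectation over $g$
alone, and put
\[
S=\{1,\dots,d\}\cup\Big\{j:\max_{\vartheta\in\Theta_0}
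|\E_g\zeta_j(\vartheta,g)|\ge\lambda-2\eta\Big\}.
\]
Each $\zeta_j(\vartheta,\cdot)$ is $Cn^{-1/2}\log^2n$-Lipschitz. By \eqref{eq:indep}
and Gaussian concentration, w.h.p.
\[
|\zeta_j(\vartheta,g)-\E_g\zeta_j(\vartheta,g)|\le\eta
\quad\text{for all }j\text{ and all }\vartheta\in\Theta_0 .
\]
If $j>d$ and $T_j\neq0$, then $|\zeta_{\beta,j}(w)|=\lambda$. By Step 2, some point of
$\Theta_0$ then has $|\zeta_j(\vartheta,g)|\ge\lambda-\eta$, and so $j\in S$.

Conversely, every $j\in S$ with $j>d$ has $|\zeta_j(\vartheta,g)|\ge\lambda-3\eta$ for
some $\vartheta\in\Theta_0$. For each $\vartheta\in\Theta_0$ we have
$\|\zeta(\vartheta,g)-\zeta_\beta(V)\|\le C\log^2n$. These two vectors thus differ by
more than $\eta$ in $O(\log^4n)$ coordinates. Lemma~\ref{lem:count} gives
\[
|S|\le d+O(\log^{10}n)+\#\{j>d:|\zeta_{\beta,j}(V)|\ge\lambda-4\eta\}
\le s_n+5C_1\eta p .
\]
Since $p\log n\le Kn$ and $H_n\asymp n$, the lemma follows from \eqref{eq:below} when
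$\eta$ is small.
\end{proof}

\begin{lemma}\label{lem:compare}
Under \eqref{eq:below},
$\sup_{\gamma\in\cB_n}\E\,d_{BL}(F_{n,\gamma},F_{n,\beta})\le C\varepsilon_n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{Step 1: differentiating the law.} By Lemmas~\ref{lem:ident} and
\ref{lem:map}(i), we may replace $F_{n,\gamma}$ by the law of $\Psi_\beta(V)$ given
$X$ under $\PP_\gamma$, at an expected cost $C\varepsilon_n$. The same applies to
$F_{n,\beta}$. The supremum defining $d_{BL}$ can be restricted to a countable family
of $C^1$ functions. We may therefore choose a nearly optimal test function $f_X$
measurably in $X$, and set $f_X=0$ off $\mathcal E$. It suffices to bound the
derivative of
\[
\varphi(t)=\E_{\gamma_t}f_X(\Psi_\beta(V)),\qquad
\gamma_t=\beta+t(\gamma-\beta)\in\cB_n,\quad0\le t\le1 .
\]
Let $\delta=X(\gamma-\beta)$ and $v_i=b''(x_i^\top\gamma_t)$. The derivative of
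$\log\pi_{\gamma_t}(y)$ is $\delta^\top r$. For fixed $y$, the derivative of $W$ is
$-\sum_i\delta_iv_i\alpha_i$. Averaging over $Z$ makes $f_X\circ\Psi_\beta$ smooth,
with bounded gradient. Let $\Lambda$ be given by Lemma~\ref{lem:map}(iii), with
$\Lambda=0$ off $\mathcal E$. Then \eqref{eq:zb} yields
\begin{equation}\label{eq:deriv}
\varphi'(t)=\sum_i\delta_iv_i\,\E_{\gamma_t}\big\{
\alpha_i^\top\Lambda(\Psi_\beta(V^\circ))-\alpha_i^\top\Lambda(\Psi_\beta(V))\big\},
\end{equation}
where $V^\circ$ depends on $i$. Fix $t$ and $i$, and work under
$P=\PP_{\gamma_t}$. Assume first that $d<p$.

\emph{Step 2: the responses are hard to guess.} Take $S$ and $\epsilon$ from
Lemma~\ref{lem:local}, and let $\cI=(X',S,V'_S)$. Let $\pi$ be the mass function of
$r_{-i}$. The event
\begin{align*}
\mathcal G=\big\{&\pi(r_{-i})\le e^{-H_n+\epsilon n},\ \ \|r_{-i}\|\le n,\\
&\tfrac12|S|\log n\le H_n-3\epsilon n,\ \ \|V'\|\le p^{1/2}\log n\big\}
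\end{align*}
occurs w.h.p. Fix a non-random set $J$ of size $k$, with
$\frac12k\log n\le H_n-3\epsilon n$. Because of $Z_1$, the density of $V_J'$ given
$(X',r_{-i})$ is at most $(n/2\pi)^{k/2}$. The ball of radius $p^{1/2}\log n$ in
$\R^k$ has volume at most $(2\pi)^{k/2}e^{p/2}(\log n)^k$. Since $r_{-i}$ is
independent of $X'$, every map $\hat r$ satisfies
\begin{align*}
&P\{\hat r(\cI)=r_{-i},\ S=J,\ \mathcal G\mid X'\}\\
&\quad\le e^{-H_n+\epsilon n}\Big(\frac n{2\pi}\Big)^{k/2}
\int_{\|v\|\le p^{1/2}\log n}\sum_{a}\mathbf 1\{\hat r(X',J,v)=a\}\,dv\\
&\quad\le e^{-2\epsilon n}e^{p/2}(\log n)^p .
\end{align*}
Here $a$ runs over the values of $r_{-i}$. There are at most $2^p$ sets $J$, and
$p\log\log n=o(n)$. So \eqref{eq:guess} holds. By \eqref{eq:indep},
Lemma~\ref{lem:proj} applies to $(\cI,g,U)$.

\emph{Step 3: one term of \eqref{eq:deriv}.} Let $\Psi^S_\beta$ be defined like
$\Psi_\beta$, but minimizing over vectors supported in $S$. It depends on its argument
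only through the coordinates in $S$. Put
\[
Y=\alpha_i^\top\Lambda(\Psi_\beta^S(V)),\qquad
Y^\circ=\alpha_i^\top\Lambda(\Psi_\beta^S(V^\circ)).
\]
By Lemma~\ref{lem:local}, these agree w.h.p.\ with the two variables in
\eqref{eq:deriv}. They are bounded by $b_n=C(\bar p/n)^{1/2}$. By \eqref{eq:split},
they are functions of $(\cI,g,U,U_1,y_i,y_i^\circ)$. Let $Q$ be the law of this tuple
after $(\cI,g,U)$ is replaced by $(\cI,g,U'+c_0N)$, with the other variables kept
independent. It is within Hellinger distance $h_n=C(\log n/n)^{1/2}$ of the law under
$P$. Write $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the $L^2$ norms. For any function $A$ of
the tuple with $|A|\le b_n$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:hell}
|\E_PA-\E_QA|\le h_n(\|A\|_P+\|A\|_Q),\qquad
\big|\|A\|_P-\|A\|_Q\big|\le h_nb_n .
\end{equation}

Under $Q$, condition on $(\cI,g,U',y_i,y_i^\circ)$. Then $Y$ is a function of the
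Gaussian pair $(c_0N,U_1)$, and $Y^\circ$ is the same function of this pair shifted by
$(y_i^\circ-y_i)(e^\top\alpha_i,e'^\top\alpha_i)$. Both vanish unless $\mathcal E$
occurs. On $\mathcal E$, the standardized length of the shift is at most $C\kappa_n$,
where
\[
\kappa_n=(\bar p/n)^{1/2}+(d/n)^{1/4}\to0 .
\]
The $\chi^2$ divergence of the shifted law is therefore at most $C\kappa_n^2$. Hence
\[
|\E_Q(Y^\circ-Y)|\le C\kappa_n\|Y\|_Q,\qquad
\|Y^\circ\|_Q\le\|Y\|_Q+C\kappa_nb_n .
\]
Combining this with \eqref{eq:hell} and $h_n\le C\kappa_n$, we get
\begin{equation}\label{eq:one}
|\E_P(Y^\circ-Y)|\le C\kappa_n(\|Y\|_P+h_nb_n).
\end{equation}
If $d=p$, take $S=\{1,\dots,p\}$ and $Q=P$. The shift is then absorbed by $Z_3$ alone,
and \eqref{eq:one} again holds.

\emph{Step 4: summation.} The vector $\Lambda(\Psi_\beta(V))$ does not depend on $i$.
So, on $\mathcal E$,
\[
\sum_i\{\alpha_i^\top\Lambda(\Psi_\beta(V))\}^2
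=n^{-1}\|X\Lambda(\Psi_\beta(V))\|^2\le C .
\]
Also $nh_n^2b_n^2\le C\bar p\log n/n\le C$. Insert \eqref{eq:one} in \eqref{eq:deriv}
and apply the Cauchy--Schwarz inequality. This gives
\[
|\varphi'(t)|\le C\kappa_n\|\delta\|+O(n^{-4})\le C\kappa_nd^{1/2}\le C\varepsilon_n .
\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:size}}
The first claim follows from Lemmas~\ref{lem:ident} and \ref{lem:count}. By
\eqref{eq:profile}, $T_j^\circ(w)\ne0$ if and only if $|w_j-m'(0)|>\lambda$. Condition
as in Step 3 of Lemma~\ref{lem:count}. A normal law gives the most mass to an interval
of given length when it is centered there. So the conditional probability that
$T_j^\circ(W^\sharp)\ne0$ is at least $2\bar\Phi\{\lambda n^{1/2}/(\tau\|r\|)\}$.

If $\Gamma=0$ and all $\xi_i=0$, the $j$th row of $L$ vanishes off the diagonal. Then
$m'(0)=0$ and $W_j^\sharp$ is conditionally centered, so equality holds. Now use
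\eqref{eq:sn} and Lemma~\ref{lem:basic}(ii).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:prb}}
Let $\bar x=n^{-1}\sum_ix_i$, so that $\|\bar x\|\le C$ on $\mathcal E$. By
Lemma~\ref{lem:ident} and (C.5), w.h.p.\ $\hat\cA_n=\{1\}$ and all the $\check v_i$
equal $\check v=\exp(1)+o(1)$. Let $T^*$ have law $\tilde F_n^{(PRB)}$. The optimality
condition for its first coordinate reads
\[
\Big|\check v\,\bar x^\top T^*-\check v^{1/2}n^{-1/2}\sum_ie_i^*\Big|
\le n^{-1/2}\lambda_n^* .
\]
The $e_i^*$ are centered, with conditional variance at most $\|r\|^2/(n\check v)$.
Hence $\bar x^\top T^*=O_P(1)$.

For the Lasso itself, the corresponding condition gives
\[
\sum_i\{\exp(\alpha_i^\top T_n)-1\}=O_P(n^{1/2}).
\]
By \eqref{eq:regular}, the $\alpha_i^\top T_n$ are bounded w.h.p. On a bounded interval
$\exp(x)-1\ge x+cx^2$. Therefore
\[
\bar x^\top T_n\le O_P(1)-cn^{-1/2}\|T_n\|^2 .
\]
Given $r$ and the $\xi_i$, the $W_j$ with $j\ge2$ are independent normal variables,
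with variance bounded below w.h.p. So at least $cp$ of them exceed $\lambda+1$ in
absolute value, with probability tending to one. Since
$\|W-\nabla\psi_\beta(T_n)\|_\infty\le\lambda$, we get
$\|T_n\|^2\ge c\|\nabla\psi_\beta(T_n)\|^2\ge cp$.

Thus, for some $c'>0$, $F_n$ gives mass $1-o_P(1)$ to
$\{u:\bar x^\top u\le-2c'p/n^{1/2}\}$, and $\tilde F_n^{(PRB)}$ gives mass $1-o_P(1)$ to
$\{u:\bar x^\top u\ge-c'p/n^{1/2}\}$. The distance between these half-spaces tends to
infinity.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
By Lemma~\ref{lem:ident} and (C.5), $\hat\cA_n=\cA$ w.h.p. In that case $\tilde\beta_n$
equals $\beta^o$, the maximum likelihood estimator on $\cA$. This is a function of $y$
and of non-random columns, so it is independent of $X$. We claim that
\begin{equation}\label{eq:oracle}
\lim_{M\to\infty}\liminf_{n\to\infty}\PP(\beta^o\in\cB_n)=1 .
\end{equation}
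For this claim take $K'=K+1$. Let $u$ minimize $\psi_\beta(u)-W^\top u$ over vectors
supported in $\cA$, and put $\Delta=\max_i|\alpha_i^\top u|$. Then
\begin{equation}\label{eq:mle}
c\|W_\cA\|\le\|u\|\le C\|W_\cA\|=O_P(d^{1/2}),\qquad\Delta=O_P(d/n^{1/2})=o_P(1).
\end{equation}
So $u=n^{1/2}(\beta^o-\beta)$ with probability tending to one. Taylor's theorem gives
$\|u_\cA-L_{\cA\cA}^{-1}W_\cA\|\le C\Delta\|u\|$. Bernstein's inequality gives
\[
\max_i|\alpha_{i,\cA}^\top L_{\cA\cA}^{-1}W_\cA|=O_P\{(d\log n/n)^{1/2}\}.
\]
Therefore $\Delta\le O_P\{(d\log n/n)^{1/2}\}+O_P(d/n^{1/2})\Delta$. Together with
\eqref{eq:mle}, this yields $\Delta=O_P\{(d_*/n)^{1/2}\}$, and \eqref{eq:oracle} follows.

Conditioning on $y$ and using Lemma~\ref{lem:compare}, we get, for each $M$,
\[
\E\big\{d_{BL}(F_{n,\beta^o},F_n)\mathbf 1(\beta^o\in\cB_n)\big\}\le C\varepsilon_n .
\]
Markov's inequality and \eqref{eq:oracle} prove the first assertion.

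Finally, let $|t_n|\le1$. Then $\beta(t_n)\in\cB_n$, and (C.1)--(C.6) hold at
$\beta(t_n)$ with $K+1$ in place of $K$. Passing from $\beta$ to $\beta(t_n)$ changes
$H_n$ by $o(n)$. It changes $s_n$ by $o(n/\log n)$. This is trivial if $p<n/\log^2n$,
and follows from Lemmas~\ref{lem:ident} and \ref{lem:count} otherwise. So
\eqref{eq:below} holds along every such sequence, which gives the
uniformity.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
Here $p\ge s_n\ge cn/\log n$, so $d\le\log n$ by (C.4). Fix $M$ and $t_0\in(0,1]$. We
first show that, for some $\epsilon_1\in(0,1/2)$,
\begin{equation}\label{eq:sep}
\sup\big\{\PP\big(\rho(F_{n,\gamma},F_n)<\epsilon_1\big):\
\gamma\in\cB_n,\ n^{1/2}\|\gamma-\beta\|\ge t_0\big\}\to0 .
\end{equation}
Choose $\eta,\epsilon>0$ so small that $k=\lceil s_n-2C_1\eta p\rceil$ satisfies
$\frac12k\log n\ge H_n+3\epsilon n$. The set
$\mathcal Y=\{y':\pi_\gamma(y')\ge e^{-H_n-\epsilon n}\}$ has at most
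$e^{H_n+\epsilon n}$ elements. Write $\hat\beta(y')$ for the Lasso computed from
$(X,y')$, and let
\[
B=\big\{n^{1/2}(\hat\beta(y')-\gamma):\ y'\in\mathcal Y,\
\hat\beta(y')\text{ satisfies \eqref{eq:regular}}\big\}.
\]
By Lemmas~\ref{lem:basic} and \ref{lem:ident}, $\E F_{n,\gamma}(B)\to1$. So
\eqref{eq:sep} will follow once we show that
$\PP_\beta\{\operatorname{dist}(T_n,B)\le\epsilon_1\}\to0$.

\emph{Step 1: consequences of a near match.} W.h.p.\ under $\PP_\beta$, the event
$\mathcal E$ occurs, $\hat\beta(y)$ satisfies \eqref{eq:regular}, and
$|T_{n,j}|\ge\eta$ for at least $s_n-C_1\eta p$ indices $j>d$. Suppose also that $T_n$
is within $\epsilon_1$ of the point of $B$ given by $y'$. Put
\[
h=n^{1/2}(\gamma-\beta),\qquad u=n^{1/2}\{\hat\beta(y')-\hat\beta(y)\}.
\]
Then $\|u-h\|\le\epsilon_1$ and $t_0\le\|h\|\le Cd^{1/2}$. The two Lasso fits have the
same nonzero sign at all but $\eta^{-2}$ of the above indices. In particular they do so
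on some set $S\subseteq\{d+1,\dots,p\}$ of size $k$. They also do so on $\cA$.
Subtracting the two optimality conditions gives
\[
\{X^\top(y'-y)\}_j=n^{-1/2}(X^\top DXu)_j,\qquad j\in S\cup\cA ,
\]
where $D$ is diagonal with entries in $[c,C]$. Let $X_S$ consist of the columns in
$S$. The equations on $S$ give
\begin{equation}\label{eq:small}
\|X_S^\top(y'-y)\|\le Cn^{1/2}\|u\|\le n^{1/2}\log n .
\end{equation}
If $\epsilon_1$ is a small multiple of $t_0$, the equations on $\cA$ give
\[
h^\top X^\top(y'-y)\ge n^{1/2}(c\|h\|^2-C\epsilon_1\|h\|)\ge cn^{1/2}\|h\|^2 .
\]
Now $|x_i^\top h|\le Kd^{1/2}\|h\|$, and the responses are integers. Hence
\begin{equation}\label{eq:far}
\|y'-y\|^2\ge\|y'-y\|_1\ge ct_0(n/d)^{1/2}\ge n^{1/3}.
\end{equation}

\emph{Step 2: counting.} Condition on $y$ and the $\xi_i$. For fixed $S$ and $y'$, the
vector $X_S^\top(y'-y)$ is normal with covariance $\tau^2\|y'-y\|^2I_k$. Bound its
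density by its maximum, and use $k\ge cn/\log n$. This shows that \eqref{eq:small} has
probability at most
\[
\big(C\log^3n\,/\,\|y'-y\|^2\big)^{k/2}.
\]
There are at most $2^p=e^{o(n)}$ sets $S$, and $k\log\log n=o(n)$. The vectors
$y'\in\mathcal Y$ with $\|y'-y\|^2>n/\log^3n$ therefore contribute at most
\[
\exp\{H_n+\epsilon n-\tfrac12k\log n+o(n)\}\le e^{-\epsilon n}.
\]
There are at most $(2n+1)^{n/\log^3n}=e^{o(n)}$ other vectors $y'$. Those satisfying
\eqref{eq:far} contribute at most $\exp\{-\frac16k\log n+o(n)\}\le e^{-cn}$. This
proves \eqref{eq:sep}.

\emph{Step 3: conclusion.} Take $\gamma=\beta(t_0)$. The Kullback--Leibler divergence
between $\PP_\gamma$ and $\PP_\beta$ is at most $Ct_0^2$. For small $t_0$, their total
variation distance is thus at most $1/4$. When $\rho(F_{n,\gamma},F_n)\ge\epsilon_1$,
any estimator is at distance more than $\epsilon_1/3$ from one of these two laws. By
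\eqref{eq:sep}, the two error probabilities sum to at least $3/4-o(1)$. This proves the
first assertion.

For the second, note that $W_1$ has variance bounded away from $0$ and $\infty$, and is
asymptotically normal by Lyapunov's theorem. By \eqref{eq:oracle} and \eqref{eq:mle},
we can choose $M$ and $t_0$ so that, for large $n$,
\[
\PP\{\beta^o\in\cB_n,\ n^{1/2}\|\beta^o-\beta\|\ge t_0\}\ge3/5 .
\]
Condition on $y$ and apply \eqref{eq:sep} with $\gamma=\beta^o$. Since
$\tilde\beta_n=\beta^o$ w.h.p., the assertion follows after decreasing $\epsilon_0$ if
necessary.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Camponovo(2015)]{Cam}
\textsc{Camponovo, L.} (2015). On the validity of the pairs bootstrap for lasso
estimators. \textit{Biometrika} \textbf{102}, 981--987.

\bibitem[Chatterjee and Lahiri(2010)]{CL10}
\textsc{Chatterjee, A. \& Lahiri, S. N.} (2010). Asymptotic properties of the residual
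bootstrap for lasso estimators. \textit{Proc. Amer. Math. Soc.} \textbf{138}, 4497--4509.

\bibitem[Chatterjee and Lahiri(2011)]{CL11}
\textsc{Chatterjee, A. \& Lahiri, S. N.} (2011). Bootstrapping lasso estimators.
\textit{J. Amer. Statist. Assoc.} \textbf{106}, 608--625.

\bibitem[Choudhury and Das(2024)]{CD24}
\textsc{Choudhury, M. \& Das, D.} (2024). Bootstrapping Lasso in generalized linear
models. arXiv:2403.19515.

\bibitem[Choudhury and Das(2026)]{CD26}
\textsc{Choudhury, M. \& Das, D.} (2026). High dimensional Gaussian and bootstrap
approximations in generalized linear models. arXiv:2601.09925.

\bibitem[Das et al.(2025)]{DCL}
\textsc{Das, D., Chatterjee, A. \& Lahiri, S. N.} (2025). Higher order accurate
symmetric bootstrap confidence intervals in high-dimensional penalized regression.
\textit{J. Amer. Statist. Assoc.} \textbf{120}, 1645--1656.

\bibitem[Das and Lahiri(2019)]{DL}
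\textsc{Das, D. \& Lahiri, S. N.} (2019). Distributional consistency of the lasso by
perturbation bootstrap. \textit{Biometrika} \textbf{106}, 957--964.

\bibitem[Diaconis and Freedman(1984)]{DF}
\textsc{Diaconis, P. \& Freedman, D.} (1984). Asymptotics of graphical projection
pursuit. \textit{Ann. Statist.} \textbf{12}, 793--815.

\bibitem[Eldan(2020)]{Eld}
\textsc{Eldan, R.} (2020). Taming correlations through entropy-efficient measure
decompositions with applications to mean-field approximation. \textit{Probab. Theory
Related Fields} \textbf{176}, 737--755.

\bibitem[El Karoui et al.(2013)]{EK}
\textsc{El Karoui, N., Bean, D., Bickel, P. J., Lim, C. \& Yu, B.} (2013). On robust
regression with high-dimensional predictors. \textit{Proc. Natl. Acad. Sci. USA}
\textbf{110}, 14557--14562.

\bibitem[El Karoui and Purdom(2016)]{EP}
\textsc{El Karoui, N. \& Purdom, E.} (2016). Can we trust the bootstrap in
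high-dimension? arXiv:1608.00696.

\bibitem[Freedman(1975)]{Fre}
\textsc{Freedman, D. A.} (1975). On tail probabilities for martingales.
\textit{Ann. Probab.} \textbf{3}, 100--118.

\bibitem[Goldstein and Reinert(1997)]{GR}
\textsc{Goldstein, L. \& Reinert, G.} (1997). Stein's method and the zero bias
transformation with application to simple random sampling. \textit{Ann. Appl. Probab.}
\textbf{7}, 935--952.

\bibitem[Knight and Fu(2000)]{KF}
\textsc{Knight, K. \& Fu, W.} (2000). Asymptotics for lasso-type estimators.
\textit{Ann. Statist.} \textbf{28}, 1356--1378.

\bibitem[Leeb and P\"otscher(2006)]{LP}
\textsc{Leeb, H. \& P\"otscher, B. M.} (2006). Performance limits for estimators of the
risk or distribution of shrinkage-type estimators, and some general lower risk-bound
results. \textit{Econometric Theory} \textbf{22}, 69--97.

\bibitem[Liu and Yu(2013)]{LY}
\textsc{Liu, H. \& Yu, B.} (2013). Asymptotic properties of Lasso+mLS and Lasso+Ridge in
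sparse high-dimensional linear regression. \textit{Electron. J. Stat.} \textbf{7},
3124--3169.

\bibitem[Montanari(2008)]{Mon}
\textsc{Montanari, A.} (2008). Estimating random variables from random sparse
observations. \textit{Eur. Trans. Telecommun.} \textbf{19}, 385--403.

\bibitem[Nelder and Wedderburn(1972)]{NW}
\textsc{Nelder, J. A. \& Wedderburn, R. W. M.} (1972). Generalized linear models.
\textit{J. Roy. Statist. Soc. Ser. A} \textbf{135}, 370--384.

\bibitem[Niles-Weed and Zadik(2021)]{NZ}
\textsc{Niles-Weed, J. \& Zadik, I.} (2021). It was ``all'' for ``nothing'': sharp phase
transitions for noiseless discrete channels. arXiv:2102.12422.

\bibitem[Raghavendra and Tan(2012)]{RT}
\textsc{Raghavendra, P. \& Tan, N.} (2012). Approximating CSPs with global cardinality
constraints using SDP hierarchies. In \textit{Proc. ACM--SIAM Symposium on Discrete
Algorithms}.

\bibitem[Reeves(2017)]{Ree}
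\textsc{Reeves, G.} (2017). Conditional central limit theorems for Gaussian projections.
arXiv:1612.09252.

\bibitem[Reeves et al.(2019)]{RXZ}
\textsc{Reeves, G., Xu, J. \& Zadik, I.} (2019). The all-or-nothing phenomenon in sparse
linear regression. In \textit{Proc. Conference on Learning Theory}.

\bibitem[Tibshirani(1996)]{Tib}
\textsc{Tibshirani, R.} (1996). Regression shrinkage and selection via the lasso.
\textit{J. Roy. Statist. Soc. Ser. B} \textbf{58}, 267--288.

\bibitem[Vershynin(2018)]{Ver}
\textsc{Vershynin, R.} (2018). \textit{High-Dimensional Probability}. Cambridge
University Press.

\bibitem[Zhao and Cand\`es(2022)]{ZC}
\textsc{Zhao, Q. \& Cand\`es, E. J.} (2022). An adaptively resized parametric bootstrap
for inference in high-dimensional generalized linear models. arXiv:2208.08944.

\bibitem[Zhou(2014)]{Zho}
\textsc{Zhou, Q.} (2014). Monte Carlo simulation for lasso-type problems by estimator
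augmentation. \textit{J. Amer. Statist. Assoc.} \textbf{109}, 1495--1516.

\end{thebibliography}

\end{document}
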